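# The Price of Private Rewards in Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Networked multi-agent reinforcement learning assumes that every agent has a private reward function. Decentralized actor-critic methods try to protect these functions by exchanging noisy rewards, but they give no formal guarantee. We determine the accuracy that is attainable when each agent's *entire reward function* is $\rho$-zero-concentrated differentially private over the *entire run*.

Suppose that the $N$ agents form connected groups of size about $g$, and that only the links inside a group are hidden from the observer. For policies with bounded Lipschitz scores, the minimax squared policy gradient is
$$\tilde\Theta\big((1+\rho Ng)^{-2/3}\big).$$
The upper bound does not depend on the number of states, actions or parameters. A single-loop algorithm that never transmits an action attains it, and reaches any feasible accuracy $\varepsilon$ with $\tilde{\mathcal O}(\varepsilon^{-3/2})$ samples. The lower bound holds for all interactive protocols, with no limit on samples or communication. It rests on a policy class in which every $\varepsilon$-stationary point reveals $\Omega(\varepsilon^{-3/2})$ bits about the rewards. On rings, tori and hypercubes, the optimal error jumps from $(\rho N^2)^{-2/3}$ to $(\rho N)^{-2/3}$ when the number of colluding agents reaches the degree.

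## 1 Introduction

In the networked model of Zhang et al. (2018), $N$ agents control one Markov decision process (MDP) and maximize the mean of their rewards. Each reward function belongs to one agent, and information moves only along the links of a graph. Keeping these functions private is a main motivation for the model. Yet they have to influence the messages, the actions and the final policy, all of which others can observe.

**Related works and motivations.** Chen et al. (2022) proposed a decentralized actor-critic (AC) method in which agents exchange rewards corrupted by multiplicative noise. Luo and Li (2023) obtained a single-timescale version (their Algorithm 2). Both use $\tilde{\mathcal O}(\varepsilon^{-2})$ samples to make the squared gradient smaller than $\varepsilon$, up to an error floor. Both treat the noise variance as a privacy level that can be paid for with more samples. However, the averaging that removes the noise for the learners also removes it for an observer. Neither paper quantifies how much privacy remains at the end.

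Differential privacy in reinforcement learning usually protects a user who contributes one episode (Qiao and Wang, 2024; He and Zhou, 2025). With $n$ such users and $d$ parameters, He and Zhou bound the squared gradient by $\mathcal O(n^{-1/2}+(\sqrt d/n)^{2/3})$ at a constant privacy level. A networked agent, in contrast, contributes to every sample. Reward functions have been protected by perturbing a value function (Wang and Hegde, 2019) or the reward table of a known model (Benvenuti et al., 2023).

One can also regard each agent's return as one loss in private nonconvex optimization. With a trusted curator, this gives a squared gradient of $\tilde{\mathcal O}((d/(\rho N^2))^{2/3})$ (Arora et al., 2023; Tran and Cutkosky, 2022). The lower bound of Arora et al. has a different exponent, and $d\ge N$ when every agent has its own policy.

This leaves the following question:

*How well can a network of agents learn if their reward functions must still be private when learning ends?*

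**Main contributions.** We answer the question up to logarithmic factors.

- We give a decentralized algorithm with error $\tilde{\mathcal O}((\rho Ng)^{-2/3})$, independent of all dimensions. It protects every agent that lies in a connected set of at least $g$ agents whose internal links are hidden. It does not need to know which links these are.
- We prove a matching lower bound for every protocol. Hence privacy imposes an error floor that more samples cannot lower. When no link is hidden, the bound also holds under approximate differential privacy.
- We obtain the optimal error against coalitions of curious agents. It is $\tilde\Theta((\rho N^2)^{-2/3})$ for minority coalitions smaller than the vertex connectivity, and $\tilde\Theta((\rho N)^{-2/3})$ once coalitions can be as large as the maximum degree.

The main technical step is the lower-bound construction. Its objectives are bounded and periodic, so they have many minima, saddles and maxima, and every one of these must be informative about the rewards. The algorithm needs one further device, a *tilted rollout*, which gives variance reduction without any knowledge of the other agents' actions.

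**Discussion on earlier techniques.** The cancelling masks in our algorithm are due to Sabater et al. (2022) and Allouah et al. (2024), and our observer is modeled on that of the latter paper. The gradient recursion adapts STORM (Cutkosky and Orabona, 2019), with normalized steps as in Fang et al. (2018). The tilted rollout is related to measure-valued differentiation (Pflug, 1996).

The sample exponent $3/2$ is known for centralized, non-private policy gradient (Shen et al., 2019). Paczolay et al. (2026), building on Arjevani et al. (2023), prove it optimal in a black-box feedback model. Such oracle bounds limit what a query reveals. Privacy requires a bound on what the answer reveals. Our step from that bound to privacy uses packing (Hardt and Talwar, 2010; Bun and Steinke, 2016) and the factorization of transcripts (McGregor et al., 2010; Duchi and Rogers, 2019).

## 2 Preliminary

### 2.1 Markov decision process

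The agents are the vertices of a connected graph $\mathcal G$ on $[N]$. The state space $\mathcal S$ and the action space $\mathcal A=\prod_i\mathcal A^i$ are finite, and the transition kernel is unknown. Agent $i$ sees the state, its own action and its own reward $r^i(s,a)$. We write $\bar r=\frac1N\sum_ir^i$. The joint policy is $\pi_\theta(a|s)=\prod_i\pi^i_{\theta^i}(a^i|s)$, where each $\theta^i$ ranges over a Euclidean space.

We treat two sampling schemes together.

- **Option 1 (discounted reward, with resets).** The agents can restart from a distribution $\mu_0$, and $J(\theta)=(1-\gamma)\mathbb E\sum_{h\ge1}\gamma^{h-1}\bar r(s_h,a_h)$ with $\gamma\in(0,1)$.
- **Option 2 (average reward, Markovian sampling).** There is one unbroken trajectory, and $J(\theta)=\mathbb E_{s\sim\mu_\theta,a\sim\pi_\theta}\,\bar r(s,a)$, where $\mu_\theta$ is the stationary distribution.

Fix a partition $\mathcal I$ of the agents into *blocks*. A superscript $I$ stacks the vectors of the agents in block $I$, and $\nabla_I$ is the gradient in $\theta^I$. Our error measure is
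$$\mathrm{Err}(\theta)=\max_{I\in\mathcal I}\|\nabla_IJ(\theta)\|^2 .$$
With one block, this is the criterion $\sum_i\|\nabla_{\theta^i}J\|^2$ of Luo and Li (2023). With singleton blocks, it is a first-order Nash criterion. All results hold for every $\mathcal I$.

### 2.2 Rollouts and the policy gradient

A *rollout* $\omega$ consists of $H$ steps $(s_h,a_h)_{h\le H}$ and a publicly drawn reporting time $\ell\le H$.

- Under Option 1, $s_1\sim\mu_0$ and $\ell=\min(\ell',H)$, where $\mathbb P(\ell'=h)=(1-\gamma)\gamma^{h-1}$.
- Under Option 2, $s_1$ is the current state and $\ell=H$.

Let $P_\theta$ be the law of a rollout under $\pi_\theta$, for a given start. Put
$$r^i(\omega)=r^i(s_\ell,a_\ell),\qquad \Psi^i_\theta(\omega)=\sum_{h=1}^H\nabla_{\theta^i}\log\pi^i_{\theta^i}(a_h^i|s_h).$$
Agent $i$ can compute both. The *rollout objective* $\tilde J(\theta)=\mathbb E_{P_\theta}\bar r(\omega)$ satisfies
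$$\nabla_I\tilde J(\theta)=\mathbb E_{P_\theta}\big[\bar r(\omega)\Psi^I_\theta(\omega)\big].\tag{1}$$

### 2.3 Privacy of reward functions

A *protocol* consists of finitely many turns in a fixed order. In a turn, an agent acts or sends a possibly empty message to a neighbor, the environment draws a state, or a public coin is tossed. Agents have independent private coins. At the end they announce $\hat\theta$.

The *public record* consists of the states, the actions, the public coins and $\hat\theta$. We give the actions to the observer because the global state may record them. For a set $D\subseteq[N]$ we define two views.

- The *boundary view* $W_D$ is the public record together with the messages between $D$ and its complement.
- The *outside view* $V_D$ is $W_D$ together with all rewards, coins and messages of the agents outside $D$.

A view is *$\rho$-zCDP for agent $i$* if, for any two reward profiles that differ only in the function $r^i$, its two laws have Rényi divergence of order $\mathsf a$ at most $\rho\mathsf a$, for all $\mathsf a>1$ (Bun and Steinke, 2016). It is *$(\epsilon_0,\delta_0)$-DP for agent $i$* if these laws satisfy $P(E)\le e^{\epsilon_0}P'(E)+\delta_0$ for all events $E$.

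A protocol is **$\rho$-private on $D$** if $V_D$ is $\rho$-zCDP for every $i\in D$. The case $D=[N]$ hides all messages, and the case $D=\{i\}$ hides none. Privacy *against a coalition* means privacy on the complement of the coalition. Members of a coalition follow the protocol and pool what they see.

## 3 Algorithm

Each agent keeps its parameter $\theta^i$ and a *tracker* $v^i$ of its partial gradient. The tracker takes the place of the critic. No value function is fitted, so there is no approximation error.

> **Algorithm 1: Private decentralized single-timescale policy gradient**
>
> Initialize a public $\theta_0$ and set $v_0=0$. For $k=0,\dots,K-1$:
>
> 1. **Actor update.** If $k<K/2$, set $\theta_{k+1}=\theta_k$. Otherwise, the agents announce $\|v^i_k\|$. If $\|v_k^I\|\le3\lambda$ for every block, stop and output $\theta_k$. If not, the first block with $\|v^I_k\|>3\lambda$ sets $\theta^I_{k+1}=\theta^I_k+\alpha v_k^I/\|v_k^I\|$, and the other blocks keep their parameters.
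> 2. **Sampling.** Draw a public uniform sign $\xi_k$ and run a tilted rollout $\omega_k$.
> 3. **Reward release.** Compute $y_k$ by (3).
> 4. **Tracker update.** Each agent applies (4).
>
> If the loop ends without stopping, output $\theta_K$.

**Tilted rollout.** Write $\pi=\pi_{\theta_k}$ and $\pi'=\pi_{\theta_{k+1}}$. Draw a public step $h$ uniformly from $[H]$. The agents play $\pi'$ before step $h$ and $\pi$ after it. At step $h$ they announce $c_i(s_h)$, where
$$c_i(s)=\max_{a^i}\left|\frac{\pi'^i(a^i|s)}{\pi^i(a^i|s)}-1\right|.$$
A public coin selects agent $i$ with probability $c_i(s_h)/(2C\alpha)$, and nobody with the remaining probability. Here $C$ is the constant of Assumption 2. If $i$ is selected, the agents $j<i$ play $\pi'^j$, the agents $j>i$ play $\pi^j$, and agent $i$ plays
$$\pi^i+\xi_k\,\frac{\pi'^i-\pi^i}{c_i(s_h)}.\tag{2}$$
If nobody is selected, all agents play $\pi$. Lemma 4 shows that this is well defined.

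**Reward release.** On each link $\{i,j\}$, one endpoint draws a mask $m_{ij}=-m_{ji}\sim\mathcal N(0,N^3\sigma^2)$ and sends it to the other. Agent $i$ draws $\zeta^i\sim\mathcal N(0,\sigma^2)$. All these variables are independent and fresh in each iteration. Agent $i$ announces $\tilde r^i$, and everyone computes $y_k$, where
$$\tilde r^i=r^i(\omega_k)+\zeta^i+\sum_{j\sim i}m_{ij},\qquad y_k=\frac1N\sum_i\tilde r^i=\bar r(\omega_k)+\frac1N\sum_i\zeta^i.\tag{3}$$

**Tracker update.** Agent $i$ sets
$$v^i_{k+1}=(1-\beta)v^i_k+y_k\Big[\Psi^i_{\theta_{k+1}}(\omega_k)-(1-\beta)(1-2\beta\xi_k)\Psi^i_{\theta_k}(\omega_k)\Big].\tag{4}$$
The usual variance-reduced recursion has a likelihood ratio of the joint policy in place of $1-2\beta\xi_k$. That ratio depends on the actions of other agents. The tilted rollout lets a public sign do its job.

**Remarks on communication.** In one iteration an agent announces at most three scalars, which can be relayed in $\mathrm{diam}(\mathcal G)$ rounds. Actions, score vectors and parameters are not transmitted during learning. An agent uses its raw reward only in (3), since any other use could leak it through later actions.

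## 4 Main results

### 4.1 Assumptions

**Assumption 1 (bounded rewards).** $|r^i(s,a)|\le1$ for all $i,s,a$.

Privacy is required with respect to all reward functions in this range.

**Assumption 2 (regular policies).** The policies are positive, and there is $C\ge1$ such that for each block $I$ and all $s,a$, the score $\nabla_I\log\pi_\theta(a|s)$ has norm at most $C$ and is $C^2$-Lipschitz in $\theta^I$.

With one block, this is the policy assumption of Luo and Li (2023). With singleton blocks, it constrains each agent separately, so $C$ does not grow with the team.

**Assumption 3 (mixing, Option 2 only).** There are $\kappa>0$ and $\nu\in(0,1)$ such that $d_{TV}(\mathbb P_\theta(s_h\in\cdot\mid s_1=s),\mu_\theta)\le\kappa\nu^{h-1}$ for all $\theta$, $s$ and $h\ge1$.

Constants in the upper bounds depend only on $C$ and on $\gamma$ or $(\kappa,\nu)$.

### 4.2 Privacy and accuracy of Algorithm 1

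**Theorem 1.** *Suppose Assumptions 1–3 hold. Let $\rho>0$, $g\in[N]$ and $\varepsilon,p\in(0,1)$. For a sufficiently large constant $c_0$, set*
$$H=\Big\lceil c_0\log\frac{2N}{p\varepsilon}\Big\rceil,\quad B=CH,\quad\lambda=\frac{\sqrt\varepsilon}4,\quad\beta=\Big(\frac{\lambda}{60BH}\Big)^2,$$
$$\alpha=\frac\beta B,\quad K=2\Big\lceil\frac8{\alpha\lambda}\Big\rceil,\quad\sigma^2=\frac{4K}{\rho g}.$$

*(a) Algorithm 1 is $\rho$-private on every set of at least $g$ agents that induces a connected subgraph.*

*(b) If $\rho Ng\ge4K$, then $\mathrm{Err}(\hat\theta)\le\varepsilon$ with probability at least $1-p$.*

The proof is in Appendix C.1. Since $K=\mathcal O(\varepsilon^{-3/2}H^5)$, the attainable error is $\tilde{\mathcal O}((\rho Ng)^{-2/3})$. The algorithm uses at most $KH=\tilde{\mathcal O}(\varepsilon^{-3/2})$ samples. Its two step sizes differ only by the logarithmic factor $B$.

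### 4.3 Lower bound for all protocols

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. Let $\rho>0$, and let $D_1,\dots,D_m$ partition the agents into sets of size at most $g$. There are a single-state MDP and a policy class, satisfying Assumptions 2 and 3 with $C=1$, for which the following hold.*

*(a) Suppose that, for every $j$, the view $W_{D_j}$ is $\rho$-zCDP for each agent in $D_j$. Then for some rewards satisfying Assumption 1,*
$$\mathbb P\Big(\mathrm{Err}(\hat\theta)>c\,(1+\rho Ng)^{-2/3}\Big)\ge\frac34 .\tag{5}$$

*(b) If $g=1$ and $\rho=\epsilon_0^2\le1$, then (5) holds under the hypothesis that each $W_{\{i\}}$ is $(\epsilon_0,\delta_0)$-DP for agent $i$, with $\delta_0\le\epsilon_0/(40N^2)$.*

*Both statements hold even if each agent knows its whole reward function and sees all actions.*

The proof is in Appendix C.2. The two theorems give the rate $\tilde\Theta((1+\rho Ng)^{-2/3})$ whenever privacy is required on the cells of a partition into connected sets with sizes between $g$ and $2g$. For small $\rho Ng$, the upper bound follows from the boundedness of the gradient. Part (b) is also tight up to logarithms, by Lemma 1(d).

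The hard instance has one state, so a constant critic is exact and there is no distribution mismatch. The floor in (5) is therefore due to privacy alone. For $m=1$, the proof needs only that the output $\hat\theta$ is private. Consequently, any method that guarantees a small error $\varepsilon$ on these instances has $\rho=\Omega(\varepsilon^{-3/2}/N^2)$, however its messages are perturbed or encrypted.

### 4.4 Collusion and the network

**Corollary 1.** *Require $\rho$-privacy against every coalition of at most $f$ agents. The smallest error that can be guaranteed with probability $1/2$ under Assumptions 1–3 is*

- *$\tilde\Theta((1+\rho N^2)^{-2/3})$ if $f\le N/2$ and $f$ is smaller than the vertex connectivity of $\mathcal G$;*
- *$\tilde\Theta((1+\rho N)^{-2/3})$ if $f$ is at least the maximum degree of $\mathcal G$.*

The proof is in Appendix C.3. On rings, tori and hypercubes, the connectivity equals the degree, so the two cases are exhaustive. On a ring, for example, protection against one curious agent costs no more than a trusted curator would. Protection against two costs as much as making every message public.

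### 4.5 Proof sketch

For Theorem 1, each iteration releases one scalar reward per agent. The noise in $y_k$ is multiplied by a bounded score, so the dimension never appears. Its variance is $4K/(\rho Ng)$, and while this is at most one, it is no worse than the sampling noise. The tracker error is then $\tilde{\mathcal O}(\sqrt\beta)\le\lambda$. Each move gains $\alpha\lambda$ in a bounded objective, so the algorithm must stop.

Theorem 2 follows from the next proposition.

**Proposition 1 (stationary policies reveal the rewards).** *There are absolute constants $c_1,c_2,T_0>0$ such that the following holds for every integer $T\ge T_0$. There are a single-state, single-agent policy class on $\mathbb R^{1+T^3}$ satisfying Assumption 2 with $C=1$, and a finite family of rewards $r_U$ with values in $\{-1,0,1\}$, whose objectives $J_U$ satisfy*
$$\mathbb P_U\big(\|\nabla J_U(\theta)\|\le c_2/T\big)\le e^{-c_1T^3}\qquad\text{for every }\theta,$$
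*where $U$ is uniform on the family.*

The parameter consists of a scalar *clock* and $T$ segments. The reward hides a codeword of $\Theta(T^2)$ bits in each segment. A bounded score cannot guide all segments at once, so the clock chooses the few that receive a useful gradient. At a stationary point, the segment under the clock must match its codeword.

The objective is built so that the derivative in the clock is roughly
$$(\text{match near the clock})-(\text{average match over all segments}).$$
Stationarity in the clock then forces a constant fraction of all segments to match. This requires $\Omega(T^3)$ bits about $U$, while a private protocol conveys only $\mathcal O(\rho Ng)$ bits.

**Remarks on sample complexity.** Suppose all agents have reward $r_U$ and see it only through $n$ samples. For fixed coins there are at most $3^n$ possible outputs, so the probability of success is at most $3^ne^{-c_1T^3}$. Thus $\Omega(\varepsilon^{-3/2})$ samples are needed even without privacy. Up to logarithms, an accuracy is either unattainable under privacy or attainable at the non-private sample cost.

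## 5 Conclusion and future direction

We have shown that the cost of keeping reward functions private is governed by the product $\rho Ng$ of the privacy budget, the team size and the size of a hidden group. The optimal exponent is $2/3$, and it is attained without transmitting actions.

The result is a worst-case statement about stationarity. The hard instances have many actions and parameters, small models may allow better rates, and we have not optimized constants. We do not treat the discounted objective without resets. Under approximate differential privacy with hidden links ($g>1$), our upper bound applies, but we do not prove a matching lower bound. We leave that exponent as an open problem.

## A Auxiliary lemmas

**Lemma 1 (Bun and Steinke, 2016).**

*(a) The Rényi divergence of order $\mathsf a$ between $\mathcal N(\mu,\Sigma)$ and $\mathcal N(\mu',\Sigma)$ is $\frac{\mathsf a}2(\mu-\mu')^\top\Sigma^{-1}(\mu-\mu')$.*

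*(b) zCDP is preserved by post-processing, and its parameters add under adaptive composition.*

*(c) If a view is $\rho$-zCDP for each of $n$ agents, then its laws before and after changing all $n$ inputs have Kullback–Leibler divergence at most $\rho n^2$.*

*(d) $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta_0)},\delta_0)$-DP for every $\delta_0\in(0,1)$.*

**Lemma 2 (Pinelis, 1994, Theorem 3.5).** *Let $X_t$ be martingale differences in a Hilbert space, with $\|X_t\|\le b_t$ for constants $b_t$. Then $\mathbb P(\|\sum_tX_t\|\ge x)\le2\exp(-x^2/(2\sum_tb_t^2))$.*

The next lemma compares the rollout objective with $J$.

**Lemma 3.** *For every start and every block $I$, the gradient $\nabla_I\tilde J$ has norm at most $B$ and is $2B^2$-Lipschitz in $\theta^I$. Moreover,*
$$\|\nabla_I\tilde J(\theta)-\nabla_IJ(\theta)\|\le b_H:=c_3e^{-H/c_3}$$
*for all $\theta$, where $c_3$ depends only on $C$ and on $\gamma$ or $(\kappa,\nu)$.*

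*Proof.* The vector $\Psi^I_\theta$ has norm at most $B$ and is $B^2$-Lipschitz. Since $\nabla_IP_\theta(\omega)=P_\theta(\omega)\Psi^I_\theta(\omega)$, the map $\theta^I\mapsto P_\theta$ is $B$-Lipschitz in $\ell_1$. The first two claims follow from (1).

Let $R_h(\theta)=\mathbb E_\theta\bar r(s_h,a_h)$ for the given start. By the same argument, $\nabla_IR_h$ has norm at most $hC$ and is $2h^2C^2$-Lipschitz in $\theta^I$.

Under Option 1, $J-\tilde J=\sum_{h>H}(1-\gamma)\gamma^{h-1}(R_h-R_H)$. Its gradient has norm at most $2C\sum_{h>H}h\gamma^{h-1}$.

Under Option 2, $|R_h-J|\le2\kappa\nu^{h-1}$. Hence $J-\tilde J=\sum_{h\ge H}G_h$, where $G_h=R_{h+1}-R_h$ and $|G_h|\le4\kappa\nu^{h-1}$. The function $G_h$ is $L$-smooth in $\theta^I$ with $L=4(h+1)^2C^2$. A gradient step of size $1/L$ increases it by at least $\|\nabla_IG_h\|^2/(2L)$, and this cannot exceed $2\sup|G_h|$. Therefore
$$\|\nabla_IG_h\|\le8(h+1)C\sqrt{\kappa\nu^{h-1}}.$$
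In both cases the differentiated series converges uniformly, and its sum is exponentially small in $H$. ∎

## B Supporting lemmas

### B.1 The tilted rollout

**Lemma 4.** *The tilted rollout is well defined. Condition on the past before iteration $k$, and let $\bar P$ be the law of $\omega_k$. Then $\|\bar P-P_{\theta_{k+1}}\|_1\le2\beta$, and for every function $F$,*
$$\mathbb E[2\beta\xi_kF(\omega_k)]=\mathbb E_{P_{\theta_{k+1}}}F-\mathbb E_{P_{\theta_k}}F.\tag{6}$$

*Proof.* Let $\Delta=\theta_{k+1}-\theta_k$. It is supported on one block $I$, and $\|\Delta\|\le\alpha$. Fix $s$, and let $a^i$ attain the maximum in $c_i(s)$. By the Cauchy–Schwarz inequality,
$$\sum_i\Big|\log\frac{\pi'^i(a^i|s)}{\pi^i(a^i|s)}\Big|\le\int_0^1\big\|\nabla_I\log\pi_{\theta_k+t\Delta}(a|s)\big\|\,\|\Delta\|\,dt\le C\alpha\le1 .$$
Since $|e^x-1|\le2|x|$ for $|x|\le1$, we get $\sum_ic_i(s)\le2C\alpha$. The selection probabilities therefore sum to at most one. The vector (2) sums to one, and it is nonnegative by the definition of $c_i$.

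Average over the selected agent. The law of the joint action at step $h$ is then
$$\bar\pi+\frac{\xi_k}{2C\alpha}\sum_i\Big(\prod_{j<i}\pi'^j\Big)(\pi'^i-\pi^i)\Big(\prod_{j>i}\pi^j\Big)=\bar\pi+\xi_k\frac{\pi'-\pi}{2C\alpha}.$$
Here $\bar\pi$ does not depend on $\xi_k$. It is a mixture of products whose $i$-th factor is $\pi^i$ or $\pi'^i$.

Multiply the law of the rollout by $\xi_k$, and average over $\xi_k$ and $h$. The sum over $h$ telescopes in the same way and gives $(P_{\theta_{k+1}}-P_{\theta_k})/(2HC\alpha)$. As $HC\alpha=\beta$, this proves (6).

After averaging over $\xi_k$ alone, the action law at each step is within $\sum_ic_i(s)\le2C\alpha$ of $\pi'(\cdot|s)$ in $\ell_1$. Summing over the $H$ steps gives $\|\bar P-P_{\theta_{k+1}}\|_1\le2\beta$. ∎

### B.2 Error of the tracker

Both $1/\beta$ and $K$ are bounded by polynomials in $C$, $H$ and $1/\varepsilon$. We may therefore choose $c_0$ so that
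$$b_H\le\beta^2\qquad\text{and}\qquad4NKe^{-H}\le p.\tag{7}$$
For the analysis, if the algorithm stops, we let it continue until iteration $K$ without moving.

**Lemma 5.** *If $\rho Ng\ge4K$, then with probability at least $1-p$,*
$$\|v^I_k-\nabla_IJ(\theta_k)\|\le\lambda\qquad\text{for all }I\in\mathcal I\text{ and }K/2\le k<K.$$

*Proof.* Fix $I$, and abbreviate $\Psi=\Psi^I_{\theta_k}$ and $\Psi'=\Psi^I_{\theta_{k+1}}$. Update (4) reads $v^I_{k+1}=(1-\beta)v^I_k+Z_k$, where
$$Z_k=y_k\big[Q+2\beta(1-\beta)\xi_k\Psi\big](\omega_k),\qquad Q=\Psi'-(1-\beta)\Psi.$$
We have $\|Q\|\le B^2\alpha+\beta B=2\beta B$, so $\|Z_k\|\le4\beta B|y_k|$. Also, $y_k=\bar r(\omega_k)+\bar\zeta_k$, where $\bar\zeta_k$ is a centered Gaussian that is independent of the past and of $(\xi_k,\omega_k)$. Its variance is $\sigma^2/N\le1$.

*Bias.* Let $\mathbb E_k$ denote expectation given the past. By (6),
$$\mathbb E_kZ_k=\mathbb E_{\bar P}[\bar rQ]+(1-\beta)\big(\mathbb E_{P_{\theta_{k+1}}}[\bar r\Psi]-\mathbb E_{P_{\theta_k}}[\bar r\Psi]\big).$$
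By Lemma 4, replacing $\bar P$ with $P_{\theta_{k+1}}$ changes the right side by at most $4B\beta^2$. By (1), the result is $\nabla_I\tilde J(\theta_{k+1})-(1-\beta)\nabla_I\tilde J(\theta_k)$. Replacing $\tilde J$ with $J$ costs at most $2b_H\le2\beta^2$. Thus $e_k=v^I_k-\nabla_IJ(\theta_k)$ satisfies
$$e_{k+1}=(1-\beta)e_k+(Z_k-\mathbb E_kZ_k)+\mathsf b_k,\qquad\|\mathsf b_k\|\le6B\beta^2.$$
Unrolling this recursion and using $\|e_0\|\le B+b_H\le2B$ gives
$$\|e_k\|\le2B(1-\beta)^k+6B\beta+\Big\|\sum_{t<k}(1-\beta)^{k-1-t}(Z_t-\mathbb E_tZ_t)\Big\|.\tag{8}$$
For $k\ge K/2\ge8B/(\beta\lambda)$, the first term is at most $2B/(\beta k)\le\lambda/4$. The second is at most $\lambda/4$ by the choice of $\beta$.

*Fluctuation.* Define $\hat Z_t$ in the same way as $Z_t$, with $\bar\zeta_t$ replaced by $\bar\zeta_t\mathbf 1\{|\bar\zeta_t|\le\sqrt{2H}\}$. By symmetry, $\mathbb E_t\hat Z_t=\mathbb E_tZ_t$. Outside an event of probability $2Ke^{-H}$, we have $\hat Z_t=Z_t$ for all $t$ and all blocks.

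Since $(1+\sqrt{2H})^2\le6H$, we have $\|\hat Z_t-\mathbb E_t\hat Z_t\|^2\le384\beta^2B^2H$. The squared weights in (8) sum to at most $1/\beta$. By Lemma 2, the weighted sum formed with $\hat Z_t$ has norm greater than $\lambda/2$ with probability at most
$$2\exp\Big(-\frac{\lambda^2}{3072\,\beta B^2H}\Big)\le2e^{-H}.$$
A union bound over $k$ and $I$, together with (7), finishes the proof. ∎

### B.3 The hard objectives

Throughout B.3 and B.4, $T$ is a large integer, $d=T^2$ and $\eta=10^{-4}$.

**Lemma 6 (clock).** *There are $T$-periodic $C^2$ functions $q>0$ and $S$ on $\mathbb R$ such that, for all $\tau$,*
$$\sum_{t=1}^Tq(\tau-t)=1,\qquad\max_{t\in[T]}q(\tau-t)\ge\frac16,\qquad|q'|,|q''|\le q,$$
$$S'=q-\frac1T,\qquad0\le S\le1.$$

*Proof.* Let $\varsigma(x)=1/(1+e^{-x})$ and
$$q(\tau)=\sum_{n\in\mathbb Z}\int_{-1/2}^{1/2}\varsigma'(\tau+nT+x)\,dx.$$
The first claim follows from $\int\varsigma'=1$, and the second from $\varsigma'\ge1/6$ on $[-1,1]$. The derivative bounds follow from $\varsigma''=\varsigma'(1-2\varsigma)$ and $\varsigma'''=\varsigma'(1-6\varsigma')$.

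Since $\int_0^Tq=1$, every antiderivative of $q-1/T$ is periodic. Let $S$ be the one with minimum zero. Over one period it rises by at most $\int_0^Tq=1$. ∎

For $u=(u',u'')\in\{\pm1\}^{d}\times\{\pm1\}^d$ and $x\in\mathbb R^d$, define
$$\phi_u(x)=\frac1{\sqrt2\,d}\sum_{j=1}^d\big(u'_j\cos(\sqrt d\,x_j)+u''_j\sin(\sqrt d\,x_j)\big),\qquad w_u(x)=\frac1d\sum_{j=1}^du'_ju''_j\sin(2\sqrt d\,x_j).$$
Direct differentiation gives
$$|\phi_u|,|w_u|\le1,\qquad\|\nabla\phi_u\|^2=\frac{1-w_u}2,\qquad\|\nabla w_u\|\le2.\tag{9}$$
The Hessians of $\phi_u$ and $w_u$ have operator norm at most $1$ and $4$, respectively.

**Lemma 7 (code).** *There is a set $\mathcal U\subseteq\{\pm1\}^{2d}$ of size $\lfloor\frac12e^{\eta^4d/16}\rfloor$ such that, for every $x\in\mathbb R^d$, the list*
$$\mathcal L(x)=\{u\in\mathcal U:|\phi_u(x)|\ge\eta\ \text{ or }\ w_u(x)\ge\eta\}$$
*has at most $4/\eta^2$ elements.*

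*Proof.* Associate with $u$ the two unit vectors $u/\sqrt{2d}$ and $(u'_ju''_j)_j/\sqrt d$. Draw the codewords independently and uniformly. Call a pair of codewords bad if their first vectors, or their second vectors, have inner product exceeding $\eta^2/2$ in absolute value. By Hoeffding's inequality, a given pair is bad with probability at most $4e^{-\eta^4d/8}$. A union bound gives a code of the stated size with no bad pair.

For fixed $x$, the value $\phi_u(x)$ is the inner product of the first vector of $u$ with a vector of norm at most one that does not depend on $u$. The same holds for $w_u(x)$ and the second vector.

Suppose that $n$ codewords have $|\phi_u(x)|\ge\eta$. Add their first vectors with the signs of $\phi_u(x)$. The squared norm of the sum is at least $n^2\eta^2$ and at most $n+n^2\eta^2/2$. Hence $n\le2/\eta^2$. The same argument applies to $w_u$. ∎

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$ and $\chi'\le2$. For $u\in\mathcal U$, put
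$$f_u(\tau,x)=S(\tau)\,\chi\Big(\frac{\phi_u(x)}\eta\Big)-(1-S(\tau))\,\chi\Big(-\frac{\phi_u(x)}\eta\Big)+30\eta\,S(\tau)\,\chi(4w_u(x)).$$
Then $|f_u|\le2$. If $u\notin\mathcal L(x)$, then $f_u$ vanishes in a neighborhood of $(\tau,x)$.

For $U=(u_1,\dots,u_T)\in\mathcal U^T$ and $\theta=(\tau,x_1,\dots,x_T)\in\mathbb R^{1+Td}$, define
$$F_U(\theta)=\sum_{t=1}^T\Big[q(\tau-t)\,\phi_{u_t}(x_t)+f_{u_t}(\tau-t,x_t)\Big].$$

**Lemma 8 (all stationary points are informative).** *If $\|\nabla F_U(\theta)\|\le\eta$, then $u_t\in\mathcal L(x_t)$ for at least $\eta T$ indices $t$.*

*Proof.* Write $q_t$, $q_t'$ and $S_t$ for the values at $\tau-t$, and put $\phi_t=\phi_{u_t}(x_t)$ and $w_t=w_{u_t}(x_t)$.

*Step 1: the segment under the clock matches.* We have
$$\nabla_{x_t}F_U=\Big[q_t+\frac{S_t}\eta\chi'\Big(\frac{\phi_t}\eta\Big)+\frac{1-S_t}\eta\chi'\Big(-\frac{\phi_t}\eta\Big)\Big]\nabla\phi_t+120\eta\,S_t\,\chi'(4w_t)\nabla w_t.$$
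The bracket is at least $q_t$, and the last term has norm at most $480\eta$. Choose $t^*$ with $q_{t^*}\ge1/6$. If $w_{t^*}\le1/2$, then $\|\nabla\phi_{t^*}\|\ge1/2$ by (9), so
$$\|\nabla_{x_{t^*}}F_U\|\ge\tfrac1{12}-480\eta>\eta.$$
This contradicts the hypothesis. Hence $w_{t^*}>1/2$ and $\chi(4w_{t^*})=1$.

*Step 2: many segments match.* Let $z_t=\chi(|\phi_t|/\eta)+30\eta\,\chi(4w_t)$. Since $S'=q-1/T$,
$$\partial_\tau F_U=\sum_t\big(q'_t\phi_t+q_tz_t\big)-\frac1T\sum_tz_t.$$
We have $|q_t'|\le q_t$. Also, $|\phi_t|\le2\eta+\chi(|\phi_t|/\eta)$, because $|\phi_t|\le1$. Therefore
$$q'_t\phi_t+q_tz_t\ge q_t\big(-2\eta+30\eta\,\chi(4w_t)\big).$$
Summing over $t$ and using Step 1,
$$\eta\ge\partial_\tau F_U\ge-2\eta+5\eta-\frac1T\sum_tz_t.$$
Thus $\sum_tz_t\ge2\eta T$. Finally, $z_t\le2$, and $z_t=0$ unless $u_t\in\mathcal L(x_t)$. ∎

### B.4 Proof of Proposition 1

We realize a multiple of $F_U$ as an expected reward, with a policy class that does not depend on $U$.

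*The policy.* For $b$ uniform on $\{\pm1\}^{2d}$, the variable $X=\sum_jb_j/\sqrt{2d}$ has $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Hölder's inequality gives $M_d:=\mathbb E|X|\ge1/\sqrt3$. Put $\eta_1=\eta^2/16$ and $\eta_2=\sqrt2\,\eta_1/M_d\le1/2$.

There are two disjoint types of action: pairs $(t,b)\in[T]\times\{\pm1\}^{2d}$ and pairs $(t,z)\in[T]\times\{\pm1\}^{\mathcal U}$. Set
$$\pi_\theta(t,b)=\frac{q(\tau-t)}{2\cdot2^{2d}}\Big(1+\eta_2\,\phi_b(x_t)\Big),\qquad\pi_\theta(t,z)=\frac1{2T\cdot2^{|\mathcal U|}}\Big(1+\eta_1\sum_{u\in\mathcal U}z_uf_u(\tau-t,x_t)\Big).$$
The perturbations are linear in $b$ and in $z$, so each type has total mass $1/2$. By Lemma 7, at most $4/\eta^2$ terms of the sum over $u$ fail to vanish near any given point. Both parenthesized factors therefore lie in $[1/2,3/2]$.

By (9), the Hessian bounds and Lemma 6, the gradient and Hessian of each $\phi_b$ and each $f_u$ are bounded by absolute constants. By Lemma 7, the same holds for the sum over $u$. Moreover, $|(\log q)'|\le1$ and $|(\log q)''|\le2$. So there is an absolute constant $C_0\ge1$ such that $\|\nabla\log\pi_\theta\|\le C_0$ and $\|\nabla^2\log\pi_\theta\|_{\rm op}\le C_0^2$ everywhere.

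*The rewards.* Let
$$r_U(t,b)=\mathrm{sgn}\langle u_t,b\rangle,\qquad r_U(t,z)=z_{u_t},$$
with $\mathrm{sgn}\,0=0$. For uniform $b$, symmetry gives
$$\mathbb E\,\mathrm{sgn}\langle u,b\rangle=0,\qquad\mathbb E[b\,\mathrm{sgn}\langle u,b\rangle]=\frac{M_d}{\sqrt{2d}}\,u.$$
For uniform $z$, the coordinates are centered and orthonormal. Using $\sqrt d=T$, we obtain
$$\mathbb E_{\pi_\theta}r_U=\frac{\eta_2M_d}{2\sqrt{2d}}\sum_tq(\tau-t)\phi_{u_t}(x_t)+\frac{\eta_1}{2T}\sum_tf_{u_t}(\tau-t,x_t)=\frac{\eta_1}{2T}F_U(\theta).$$

*Counting.* Use the rescaled class $\theta\mapsto\pi_{\theta/C_0}$, which satisfies Assumption 2 with $C=1$. With one state, both options have the objective $J_U(\theta)=\frac{\eta_1}{2T}F_U(\theta/C_0)$.

Put $c_2=\eta\eta_1/(2C_0)$. If $\|\nabla J_U(\theta)\|\le c_2/T$, then Lemma 8 applies at $\theta/C_0$. The $u_t$ are independent, and each falls in its list with probability at most $4/(\eta^2|\mathcal U|)$. A union bound over subsets of $[T]$ gives, for large $T$,
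$$\mathbb P_U\big(\|\nabla J_U(\theta)\|\le c_2/T\big)\le2^T\Big(\frac4{\eta^2|\mathcal U|}\Big)^{\eta T}\le\exp\Big(-\frac{\eta^5T^3}{16}+\mathcal O(T)\Big).$$
The proposition follows with $c_1=\eta^5/32$. ∎

### B.5 Information in a private protocol

Let $W$ consist of the public record and all messages between different cells $D_j$. Let $P^r$ be its law when every agent has the reward function $r$. In particular, $P^0$ is its law when all rewards are zero.

**Lemma 9.** *Assume the privacy hypothesis of Theorem 2(a) or 2(b), and put $\mathsf B=8\rho Ng+2$. For every $r$ with $|r|\le1$ and every event $E$,*
$$P^r(E)\le\tfrac15+e^{10\mathsf B}P^0(E).$$

*Proof.* *Factorization.* Regard each cell as a single randomized party. Its outputs are its actions, its messages to other cells and its part of $\hat\theta$. The private coins of different cells are independent. Hence, given the past of $W$, the next output of cell $j$ is drawn from a kernel that depends only on the past of $W_{D_j}$ and on the rewards in $D_j$.

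Each turn of cell $j$ thus has one kernel for the reward $r$ and one for the reward $0$. Take their densities with respect to the average of the two kernels. Let $p_j$ and $p_j^0$ be the products of these densities over the turns of the cell. Both are functions of $W_{D_j}$.

Let $P_j$ be the law of $W$ when cell $j$ has reward $0$ and all other cells have reward $r$. With respect to one common measure, the laws $P^r$, $P^0$ and $P_j$ have the densities
$$\prod_lp_l,\qquad\prod_lp_l^0,\qquad p_j^0\prod_{l\ne j}p_l.$$
So $\Lambda_j=\log(p_j/p^0_j)$ is the log-likelihood ratio of $P^r$ to $P_j$, and $\Lambda=\sum_j\Lambda_j$ is that of $P^r$ to $P^0$. Since $\Lambda_j$ is a function of $W_{D_j}$, it is also the log-likelihood ratio of the two laws of $W_{D_j}$.

All expectations below are under $P^r$. We claim that there is an event $A$ such that
$$P^r(A^c)\le\tfrac1{10},\qquad\mathbb E[\Lambda\mathbf 1_A]\le\mathsf B-1.\tag{10}$$

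*Case (a).* Lemma 1(c) gives $\mathbb E\Lambda_j\le\rho|D_j|^2$. Hence $\mathbb E\Lambda\le\rho Ng$, and we take $A$ to be the whole space.

*Case (b).* By approximate privacy,
$$P^r(\Lambda_j>2\epsilon_0)\le e^{\epsilon_0}P_j(\Lambda_j>2\epsilon_0)+\delta_0\le e^{-\epsilon_0}P^r(\Lambda_j>2\epsilon_0)+\delta_0.$$
This event therefore has probability at most $2\delta_0/\epsilon_0$ under $P^r$, and hence also under $P_j$. Exchanging the two laws gives the same bounds for $\{\Lambda_j<-2\epsilon_0\}$. Thus $A_j=\{|\Lambda_j|\le2\epsilon_0\}$ fails with probability at most $4\delta_0/\epsilon_0\le1/(10N^2)$ under either law.

Since $x\le1-e^{-x}+2x^2$ for $|x|\le2$,
$$\mathbb E[\Lambda_j\mathbf 1_{A_j}]\le P^r(A_j)-P_j(A_j)+8\epsilon_0^2\le\frac1{10N^2}+8\epsilon_0^2.$$
Let $A=\bigcap_jA_j$, so that $P^r(A^c)\le1/(10N)$. Then $\mathbb E[\Lambda_j\mathbf 1_A]\le\mathbb E[\Lambda_j\mathbf 1_{A_j}]+2P^r(A^c)$. Summing over $j$ proves (10).

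*Conclusion.* The negative part of $\Lambda$ has mean at most $\mathbb Ee^{-\Lambda}\le1$. So (10) gives $\mathbb E[\Lambda^+\mathbf 1_A]\le\mathsf B$, and Markov's inequality gives $P^r(\Lambda>10\mathsf B)\le1/5$. Finally,
$$P^r(E)\le P^r(\Lambda>10\mathsf B)+e^{10\mathsf B}P^0(E).\qquad∎$$

## C Proof of main results

### C.1 Proof of Theorem 1

*(a) Privacy.* Fix a connected set $D$ with $|D|\ge g$, and fix $i\in D$. Enlarge the view to contain everything in the execution except the rewards of the agents in $D$, their variables $\zeta^j$, and the masks on links inside $D$. The view $V_D$ is a function of the enlarged view.

In one iteration, the only item whose conditional law depends on $r^i$ is the vector $(\tilde r^j)_{j\in D}$. Condition on the past, the rollout and the visible masks, and subtract those masks. The resulting vector is Gaussian, with mean $(r^j(\omega_k))_{j\in D}$ and covariance
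$$\Sigma=\sigma^2(\mathrm{Id}+N^3L_D),$$
where $L_D$ is the Laplacian of the subgraph induced by $D$.

A unit vector $x$ orthogonal to the all-ones vector has an entry of magnitude at least $N^{-1/2}$ and an entry of the opposite sign. These two vertices are joined by a path with fewer than $N$ links. The Cauchy–Schwarz inequality along this path gives $x^\top L_Dx\ge N^{-2}$. Consequently,
$$(\Sigma^{-1})_{ii}\le\frac1{\sigma^2}\Big(\frac1{|D|}+\frac1N\Big)\le\frac2{g\sigma^2}.$$
Changing $r^i$ moves only the $i$-th coordinate of the mean, by at most $2$. By Lemma 1(a), the iteration is $4/(g\sigma^2)$-zCDP. By Lemma 1(b), the whole run is zCDP with parameter $4K/(g\sigma^2)=\rho$.

*(b) Accuracy.* Work on the event of Lemma 5. Let $\tilde J$ be the rollout objective for one fixed start. Suppose that block $I$ moves at iteration $k$. Since $\|v^I_k\|>3\lambda$,
$$\Big\langle\nabla_I\tilde J(\theta_k),\frac{v_k^I}{\|v_k^I\|}\Big\rangle\ge\|v_k^I\|-\lambda-b_H\ge2\lambda-b_H.$$
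By Lemma 3 and (7),
$$\tilde J(\theta_{k+1})-\tilde J(\theta_k)\ge\alpha(2\lambda-b_H)-B^2\alpha^2\ge\alpha(2\lambda-\beta^2-B\beta)\ge\alpha\lambda.$$
If the algorithm never stopped, $\tilde J$ would increase by at least $\alpha\lambda K/2\ge8$. This is impossible because $|\tilde J|\le1$. When the algorithm stops, every block satisfies $\|\nabla_IJ(\hat\theta)\|\le3\lambda+\lambda=\sqrt\varepsilon$. ∎

### C.2 Proof of Theorem 2

Let $\mathsf B=8\rho Ng+2$, and let $T$ be the smallest integer with $T\ge T_0$ and $c_1T^3\ge10\mathsf B+3$. Then $T=\mathcal O((1+\rho Ng)^{1/3})$.

Give agent 1 the policy class of Proposition 1, and give every other agent a single action. When all agents have the reward $r_U$, we have $\mathrm{Err}(\theta)=\|\nabla J_U(\theta^1)\|^2$ for every block partition.

Let $E_U$ be the event $\|\nabla J_U(\hat\theta^1)\|\le c_2/T$. The law $P^0$ does not depend on $U$, so Proposition 1 gives $\mathbb E_UP^0(E_U)\le e^{-c_1T^3}$. By Lemma 9,
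$$\mathbb E_UP^{r_U}(E_U)\le\frac15+e^{10\mathsf B-c_1T^3}\le\frac15+e^{-3}<\frac14.$$
Hence for some $U$, the error exceeds $c_2^2/T^2$ with probability at least $3/4$. This proves (5) under either hypothesis.

When $m=1$, the factorization is unnecessary. Lemma 1(c) then applies directly to the laws of $\hat\theta$, and the argument goes through with $\hat\theta$ in place of $W$. ∎

### C.3 Proof of Corollary 1

In the first case, the complement of every admissible coalition is connected and has at least $N/2$ agents. Theorem 1 with $g=\lceil N/2\rceil$ gives the upper bound. Privacy against the empty coalition is privacy on $[N]$, so Theorem 2 with one cell gives the lower bound.

In the second case, apply Theorem 1 with $g=1$. The view of any coalition that excludes $i$ is a function of $V_{\{i\}}$, which gives the upper bound. Conversely, the neighbors of $i$ form an admissible coalition whose view contains $W_{\{i\}}$. So $W_{\{i\}}$ is $\rho$-zCDP for every agent $i$, and Theorem 2 with singleton cells gives the lower bound. ∎
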